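# Superconvergence without Second-Order Conditions for Optimal Control Problems Governed by Semilinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidiscrete finite element approximation of semilinear parabolic control problems on convex polygons and polyhedra, with piecewise linear states and piecewise constant controls on quasi-uniform meshes. The diffusion coefficients are Lipschitz, the nonlinearity is monotone, and the control cost is strongly convex, subject to a mild regularity condition that allows pointwise bounds. We assume no second-order condition and nothing about the active set. Let the initial value vary in sufficiently many, but finitely many, eigenmodes. We prove that, for small $h$, the exact and the discrete stationary points in a given bounded set lie on two Lipschitz graphs over the same open subset of $\mathbb R^N$. Corresponding points are superclose, with order $3/2$ for the projected control and order $2$ for the state, the costate and the postprocessed control. Thus every such stationary point, exact or discrete and however degenerate, has a superclose partner whose initial value differs by $O(h^2)$. An example shows that this change of the initial value cannot be avoided, even at a unique global minimizer.

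## 1. Introduction

Piecewise constant functions approximate an optimal control only to first order, but the finite element solution contains more accurate information. Meyer and Rösch [1] showed how to extract it for linear elliptic state equations, and parabolic counterparts were given in [2, 3]. For semilinear parabolic equations, Dai and Chen [4] proved that the discrete control is within $O(h^{3/2})$ of the $L^2$-projection of the exact one. They assume a uniform convexity inequality for the reduced cost [4, (73)], additional regularity of the solution, and that the elements cut by the boundary of the active set have total measure $O(h)$.

The first assumption is the serious one, because a nonlinear state equation can make the problem nonconvex even when the cost is convex. The existing error estimates for such problems rely on a hypothesis of this kind: a second-order sufficient condition [5–7], a growth condition [8], or smallness of the costate [9]. These hypotheses concern the unknown solution, and they can fail. We ask what remains true without them.

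The answer is that superconvergence survives as a backward error estimate. Under assumptions (A1)–(A4) below, which concern only the data, we prove the following for stationary points in any given bounded set and for small $h$.

- Once $N$ eigenmodes of the initial value are left free, the exact and the discrete stationary points are both parametrized by $N$ numbers. Points with equal parameters are superclose, and $N$ is independent of $h$ (Theorem 5).
- For every initial value, each exact stationary point is superclose to a discrete one, and each discrete one to an exact one, after an $O(h^2)$ change in these modes (Theorem 6).
- For almost every choice of these modes no change is needed (Theorem 8). In general it is needed (Example 9).

The main idea is to prescribe the $k$th Fourier coefficient of the state at the time $T-\lambda_k/\kappa$, whenever this time is positive, instead of at time zero. Here $\lambda_k$ is the $k$th eigenvalue of the elliptic operator and $\kappa$ is a large constant. With these staggered conditions the forward–backward optimality system becomes a contraction in a norm with a Gaussian weight in time.

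The closest earlier results are those of Brezzi, Rappaz and Raviart [10] and of Fink and Rheinboldt [11], who recover optimal errors near a singular solution by letting a parameter vary. Their theory is local and assumes smoothness and a rank condition. Our parametrization needs neither a rank condition nor differentiability of the control law. Shadowing of parabolic finite element solutions near hyperbolic equilibria was proved in [12].

Our fixed point argument resembles the Lyapunov–Perron construction of inertial manifolds [13], which requires a spectral gap, and the saddle point reduction of [14]. The Gaussian weight comes from backward uniqueness [15], which was applied to optimality systems in [16]. Carleman weights were used to obtain globally convergent iterations in [17]. The active set hypothesis is removed with the observation behind Savaré's theorem [18] that the positive part of a function inherits a bounded Hessian.

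The model problem is

$$
\begin{gathered}
\min_{u\in L^\infty(J;L^2)}\ \mathcal J(u)=\int_{\Omega_T}\big(g(x,t,y)+j(u)-bu\big)\,dx\,dt,\\
y_t+\mathcal Ay+\phi(y)=f+Bu\ \text{ in }\Omega_T,\qquad y|_{\partial\Omega}=0,\qquad y(0)=\eta ,
\end{gathered}\tag{1}
$$

where $J=(0,T)$, $\Omega_T=\Omega\times J$ and $\mathcal Ay=-\operatorname{div}(A\nabla y)$. The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron. The matrix $A(x)$ is symmetric, uniformly positive definite and Lipschitz, so that $D(\mathcal A)=H^2\cap H_0^1$ [19]. Initial values belong to $D(\mathcal A)$, and $f\in L^\infty(J;L^2)$.

**(A2)** $\phi\in W^{2,\infty}_{\rm loc}(\mathbb R)$ and $\phi'\ge0$. The function $g(x,t,s)$ is measurable, $g(\cdot,\cdot,0)$ is integrable, and $g'=\partial_sg$ is bounded and Lipschitz in $s$ on bounded sets, uniformly in $(x,t)$.

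**(A3)** $j:\mathbb R\to(-\infty,\infty]$ is proper, lower semicontinuous and strongly convex. The Lipschitz function $\Psi=(\partial j)^{-1}$ satisfies $\Psi'\in BV_{\rm loc}(\mathbb R)$. Moreover, $b\in L^\infty(J;H^2)$.

**(A4)** $B$ is a bounded linear operator on $L^2(\Omega)$. Its adjoint $B^*$ is bounded on $L^\infty$, from $H_0^1$ to $H^1$, and from $D(\mathcal A)$ to $H^2$.

Control constraints are included in $j$. Condition (A3) covers every smooth strongly convex cost with the constraint $u\ge0$ of [4] or with box constraints, with or without a sparsity term $|u|$. Condition (A4) covers the identity and multiplication by a smooth cutoff function. Our conditions on $A$, $B$ and $f$ are somewhat stronger than those stated in [4], while $g$ need not be convex.

We write $\|\cdot\|_m$ for the norm of $H^m(\Omega)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Those of $L^2(\Omega_T)$ carry the subscript $T$. We also set

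$$\|w\|_{\mathcal E}=\|w\|_{L^\infty(J;L^2)}+\|w\|_{L^2(J;H^1)}.$$

The $L^2$-orthonormal eigenfunctions of $\mathcal A$ are $e_k$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. Constants $C$ never depend on $h$.

Section 2 describes the discretization. Section 3 contains the auxiliary estimates, including the one for the staggered problem. The main theorems are proved in Section 4, the example is given in Section 5, and Section 6 concludes.

## 2. Approximation for the Optimal Control Problem

A *stationary triple for $\eta$* is a solution $(y,p,u)$ of

$$
\begin{aligned}
y_t+\mathcal Ay+\phi(y)&=f+Bu,& y(0)&=\eta,\\
-p_t+\mathcal Ap+\phi'(y)p&=g'(y),& p(T)&=0,\\
u&=\Psi(b-B^*p),
\end{aligned}\tag{2}
$$

with $u\in L^\infty(J;L^2)$ and bounded $y,p\in H^1(J;L^2)\cap L^2(J;D(\mathcal A))$. This is the usual first-order system [20], satisfied by every local minimizer of (1).

Let $T_h$ be a shape-regular, quasi-uniform simplicial mesh of size $h\le1/2$. Let $V_h\subset H_0^1$ consist of the continuous piecewise linear functions and $U_h$ of the piecewise constants. The $L^2$-projections onto $V_h$ and $U_h$ are $P_h$ and $Q_h$. With $a(v,w)=(A\nabla v,\nabla w)$, the elliptic projection $R_h$ and the operator $\mathcal A_h:V_h\to V_h$ are defined by $a(R_hv-v,w_h)=0$ and $(\mathcal A_hv_h,w_h)=a(v_h,w_h)$ for all $w_h\in V_h$. We have

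$$
\|v-R_hv\|\le Ch^2\|v\|_2\quad(v\in D(\mathcal A)),\qquad \|v-Q_hv\|\le Ch\|v\|_1\quad(v\in H^1).\tag{3}
$$

The scheme of [4] seeks the state in $V_h$ and the control in $U_h$. Its first-order system is

$$
\begin{aligned}
y_{h,t}+\mathcal A_hy_h+P_h\phi(y_h)&=P_h(f+Bu_h),& y_h(0)&=R_h\eta,\\
-p_{h,t}+\mathcal A_hp_h+P_h(\phi'(y_h)p_h)&=P_hg'(y_h),& p_h(T)&=0,\\
u_h&=\Psi\big(Q_h(b-B^*p_h)\big).
\end{aligned}\tag{4}
$$

A solution with $y_h,p_h\in H^1(J;V_h)$ is a *discrete stationary triple for $\eta$*. Its postprocessed control is $\tilde u_h=\Psi(b-B^*p_h)$. We call an exact and a discrete triple *superclose*, with constant $C$, if

$$
\|Q_hu-u_h\|_T\le Ch^{3/2},\qquad \|y-y_h\|_T+\|p-p_h\|_T+\|u-\tilde u_h\|_T\le Ch^2.\tag{5}
$$

The *size* of a triple for $\eta$, exact or discrete, is the larger of $\|\eta\|_2$ and the $L^\infty(J;L^2)$-norm of its control. Our theorems concern triples of size at most $R$, where $R$ is arbitrary.

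A fixed $R$ often covers all stationary triples for a given $\eta$. This is clear for box constraints. It is also true if

$$|g'(x,t,s)|^2\le C_*(1+\phi'(s))\quad\text{for all }s.\tag{6}$$

Indeed, (6) gives $g'(y)p\le(1+\phi'(y))p^2+C_*/4$. Testing either costate equation with its solution then bounds the costate, and hence the control, in $L^\infty(J;L^2)$. Condition (6) holds for $\phi(s)=s^3$ and quadratic tracking of a bounded target, which is the example in [4].

## 3. Some Preliminaries

Let $S(r,\eta)$ be the solution of $w_t+\mathcal Aw=r$, $w(0)=\eta$. Let $S_h(r,\eta)$ be the solution of $w_{h,t}+\mathcal A_hw_h=P_hr$, $w_h(0)=R_h\eta$. We abbreviate $Sr=S(r,0)$ and $S_hr=S_h(r,0)$. The adjoints $S^*$ and $S_h^*$ solve the backward equations with zero terminal value. By time reversal they satisfy the same estimates as $S$ and $S_h$.

**Lemma 1.** *Let $w=S(r,\eta)$, $w_h=S_h(r,\eta)$ and $e\in D(\mathcal A)$. Then*

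$$\|w\|_{\mathcal E}+\|w_h\|_{\mathcal E}\le C\big(\|r\|_{L^2(J;H^{-1})}+\|\eta\|_1\big),\tag{7}$$

$$\|w_t\|_T+\|w\|_{L^2(J;H^2)}+\|w\|_{L^\infty(J;H^1)}\le C\big(\|r\|_T+\|\eta\|_1\big),\tag{8}$$

$$\|w-w_h\|_T\le Ch^2\big(\|r\|_T+\|\eta\|_2\big),\tag{9}$$

$$\max_t|(w(t)-w_h(t),e)|\le Ch^2\|e\|_2\big(\|r\|_T+\|\eta\|_2\big),\tag{10}$$

$$\|w-w_h\|_{L^\infty(J;L^2)}\le Ch^2|\ln h|\big(\|r\|_{L^\infty(J;L^2)}+\|\eta\|_2\big).\tag{11}$$

*Proof.* Estimates (7) and (8) are the standard energy estimates. The function $\theta=w_h-P_hw$ satisfies $\theta_t+\mathcal A_h\theta=\mathcal A_h(R_hw-P_hw)$. Testing with $\mathcal A_h^{-1}\theta$ and using (3) and (8) gives (9).

The self-adjoint operator $Z_h(t)=e^{-t\mathcal A_h}P_h-e^{-t\mathcal A}$ satisfies [21, Chapter 3]

$$\|Z_h(t)v\|\le Ch^2\|v\|_2\quad(v\in D(\mathcal A)),\qquad\|Z_h(t)v\|\le C\min(1,h^2/t)\|v\|\quad(v\in L^2).$$

Estimates (10) and (11) now follow from

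$$w_h(t)-w(t)=Z_h(t)\eta+e^{-t\mathcal A_h}(R_h-P_h)\eta+\int_0^tZ_h(t-s)r(s)\,ds.\qquad\square$$

The next lemma allows us to cut off the nonlinearities.

**Lemma 2.** *For every $R>0$ there are $M,h_0>0$ with the following property. Let $\|\eta\|_2\le R$, $\|u\|_{L^\infty(J;L^2)}\le R$ and $h\le h_0$. Then the state and costate equations in (2), and those in (4) with $u$ in place of $u_h$, have unique solutions, all bounded in modulus by $M$. These functions are also the unique solutions of the equations obtained by applying*

$$\chi(s)=\max(-M,\min(s,M))$$

*to the state and the costate in the nonlinear terms.*

*Proof.* The continuous equations are uniquely solvable because $\phi$ is monotone [20]. By comparison,

$$|y|\le\|\eta\|_{L^\infty}+S|f+Bu-\phi(0)|,\qquad |p|\le T\,\|g'(y)\|_{L^\infty(\Omega_T)}.$$

Since $\|e^{-t\mathcal A}\|_{L^2\to L^\infty}\le Ct^{-d/4}$ and $d<4$, both functions are bounded by some $M_0=M_0(R)$. The inverse inequality on each element gives a constant $C_1\ge1$ such that

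$$\|v_h\|_{L^\infty}\le C_1\big(\|v\|_{L^\infty}+h^{-d/2}\|v-v_h\|\big)\qquad(v\in L^\infty,\ v_h\in V_h).$$

Put $M=C_1(M_0+1)$. The cut-off equations have globally Lipschitz nonlinearities, so they are uniquely solvable, and $(y,p)$ solves the continuous ones. Let $(y_h,p_h)$ solve the discrete ones. By (11) and Gronwall's lemma, $y-y_h$ and $p-p_h$ are $O(h^2|\ln h|)$ in $L^\infty(J;L^2)$. Hence $|y_h|,|p_h|\le M$ for small $h$. Thus $(y_h,p_h)$ solves the original discrete equations, whose solutions are unique by local Lipschitz continuity. $\square$

The following estimate replaces the hypothesis on the active set.

**Lemma 3.** *Let $z\in H^2(\Omega)$ with $|z|\le M'$, and let $w\in H^1(\Omega)$. Then, with $C$ depending on $M'$,*

$$|(\Psi(z)-\Psi(Q_hz),w)|\le Ch^2\|z\|_2\|w\|_1,\tag{12}$$

$$\|Q_h\Psi(z)-\Psi(Q_hz)\|\le Ch^{3/2}\|z\|_2.\tag{13}$$

*Proof.* Put $\delta=Q_h\Psi(z)-\Psi(Q_hz)$. We first show that

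$$(|\delta|,|w|)\le Ch^2\|z\|_2\|w\|_1.\tag{14}$$

By (A3), $\Psi$ agrees on $[-M',M']$ with a difference of two convex Lipschitz functions on $\mathbb R$. After mollification, it suffices to prove (14) with $\Psi$ replaced by a smooth convex function $\beta$ with $|\beta'|\le1$, and with a constant independent of $\beta$.

On an element $\tau$ with centroid $x_\tau$, write $z-Q_hz=\nabla z\cdot(x-x_\tau)+\zeta$. Two applications of the $L^1$ Poincaré inequality give $Q_h|\zeta|\le Ch^2Q_h|D^2z|$. By convexity,

$$0\le\delta\le Q_h[\beta'(z)(z-Q_hz)]\le Q_h[\nabla\beta(z)\cdot(x-x_\tau)]+Q_h|\zeta|.$$

Since $x-x_\tau$ has mean zero on $\tau$, we may subtract from $\nabla\beta(z)$ its mean and apply the Poincaré inequality again. This yields

$$0\le\delta\le Ch^2Q_h\big(\beta''(z)|\nabla z|^2+|D^2z|\big).$$

Let $\omega$ be the continuous piecewise linear function whose value at each vertex is the largest value of $Q_h|w|$ on the adjacent elements. Then $\omega\ge Q_h|w|$, and the Poincaré inequality on neighborhoods of the elements gives $\|\omega\|_1\le C\|w\|_1$. Therefore

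$$(\delta,|w|)\le Ch^2\int_\Omega\big(\beta''(z)|\nabla z|^2+|D^2z|\big)\,\omega\,dx .$$

Integration by parts and the trace theorem give

$$\int_\Omega\beta''(z)|\nabla z|^2\omega=\int_{\partial\Omega}\beta'(z)\,\omega\,\partial_nz-\int_\Omega\beta'(z)\big(\omega\Delta z+\nabla z\cdot\nabla\omega\big)\le C\|z\|_2\|\omega\|_1 .$$

This proves (14).

We return to $\Psi$. Estimate (12) follows from (3), (14) and

$$(\Psi(z)-\Psi(Q_hz),w)=(\Psi(z)-Q_h\Psi(z),w-Q_hw)+(\delta,w).$$

Finally, $|\delta|\le ChQ_h|\nabla z|$ because $\Psi$ is Lipschitz. Hence $\|\delta\|^2\le Ch(|\delta|,|\nabla z|)$, and (14) with $w=|\nabla z|$ gives (13). $\square$

We now introduce the staggered problem. Given $L>0$, put

$$
\begin{gathered}
\kappa=2\pi L^2,\qquad t_k=T-\lambda_k/\kappa,\qquad N=\#\{k:t_k>0\},\\
E_N=\operatorname{span}\{e_1,\dots,e_N\},\qquad\Gamma w=\big((w(t_k),e_k)\big)_{k=1}^N\in\mathbb R^N .
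\end{gathered}\tag{15}
$$

Since $\lambda_k\ge C^{-1}k^{2/d}$, we have $N\le C(L^2T)^{d/2}$. We use the following norm, which is equivalent to $\|\cdot\|_T$:

$$\|w\|_m=\|mw\|_T,\qquad m(t)=e^{-\kappa(T-t)^2/2}.$$

From here on, the subscript $m$ always refers to this weight.

**Lemma 4.** *Let $r\in L^2(\Omega_T)$, $\eta\in D(\mathcal A)$ and $c\in\mathbb R^N$, and let $h$ be sufficiently small. There are unique $X,X_h\in E_N$ such that*

$$Y=S(r,\eta+X),\qquad Y_h=S_h(r,\eta+X_h)$$

*satisfy $\Gamma Y=\Gamma Y_h=c$. All four depend linearly on $(r,\eta,c)$, and*

$$\|X\|_2+\|X_h\|_2+\|Y\|_{\mathcal E}+\|Y_h\|_{\mathcal E}\le C\big(\|r\|_{L^2(J;H^{-1})}+\|\eta\|_1+|c|\big),\tag{16}$$

$$\|X-X_h\|_2+\|Y-Y_h\|_T\le Ch^2\big(\|r\|_T+\|\eta\|_2+|c|\big).\tag{17}$$

*Moreover,*

$$\|Y(r,0,0)\|_m\le\frac{\|r\|_m}{2L},\qquad\|S^*r\|_m\le\frac{\|r\|_m}{2L},\tag{18}$$

*and the same inequalities hold for $Y_h(r,0,0)$ and $S_h^*r$ with $3/(4L)$ in place of $1/(2L)$.*

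*Proof.* The map $D\xi=\Gamma S(0,\xi)$ from $E_N$ to $\mathbb R^N$ is diagonal with entries $e^{-\lambda_kt_k}$. By (10), the map $D_h\xi=\Gamma S_h(0,\xi)$ differs from it by $O(h^2)$. Hence $D_h$ is uniformly invertible for small $h$, and

$$X=D^{-1}\big(c-\Gamma S(r,\eta)\big),\qquad X_h=D_h^{-1}\big(c-\Gamma S_h(r,\eta)\big).$$

Estimates (16) and (17) follow from (7), (9) and (10).

To prove (18), put $t_k^+=\max(t_k,0)$ and $r_k=(r,e_k)$. For every $k\ge1$, the $k$th Fourier coefficient of $Y(r,0,0)$ is

$$w_k(t)=\int_{t_k^+}^te^{-\lambda_k(t-s)}r_k(s)\,ds .$$

In this integral $s$ lies between $t_k$ and $t$. Since $\lambda_k=\kappa(T-t_k)$, we obtain

$$\frac{m(t)}{m(s)}e^{-\lambda_k(t-s)}=\exp\Big(-\frac\kappa2\big[(t-t_k)^2-(s-t_k)^2\big]\Big)\le e^{-\kappa(t-s)^2/2}.\tag{19}$$

On each of the intervals $(0,t_k^+)$ and $(t_k^+,T)$, the function $|mw_k|$ is therefore bounded by the convolution of the restriction of $|mr_k|$ to that interval with half of a Gaussian. The mass of this kernel is

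$$\int_0^\infty e^{-\kappa s^2/2}\,ds=\sqrt{\frac{\pi}{2\kappa}}=\frac1{2L}.$$

Young's inequality and summation over $k$ give the first inequality in (18).

The Fourier coefficients of $S^*r$ are $\int_t^Te^{-\lambda_k(s-t)}r_k(s)\,ds$. For $t\le s\le T$ we have $m(t)/m(s)\le e^{-\kappa(s-t)^2/2}$, so the same argument applies. Finally, by (9) and (17), the discrete operators differ from the continuous ones by $O(h^2)$ in operator norm. $\square$

## 4. Superconvergence Properties

Fix $R>0$ and $y_0\in D(\mathcal A)$ with $\|y_0\|_2\le R$. Take $M$ and $\chi$ from Lemma 2, applied with $R+2$. For $W=(y,p)\in L^2(\Omega)^2$ and almost every $t$, define

$$
\begin{aligned}
F(W)&=f-\phi(\chi(y))+B\Psi(b-B^*p),\\
F_h(W)&=f-\phi(\chi(y))+B\Psi\big(Q_h(b-B^*p)\big),\\
G(W)&=g'(\chi(y))-\phi'(\chi(y))\chi(p).
\end{aligned}
$$

The maps $(F,G)$ and $(F_h,G)$ from $L^2(\Omega)^2$ to itself have a common Lipschitz constant $L>0$, independent of $t$ and $h$. With this $L$, define $N$, $E_N$ and $\Gamma$ by (15). They depend on $R$, but not on $y_0$, on the mesh, or on any particular solution.

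We begin with the main theorem.

**Theorem 5.** *Assume (A1)–(A4). There are a bounded open set $\mathcal D\subset\mathbb R^N$ and constants $C,h_0>0$ such that the following statements hold for $h\le h_0$.*

*(i) For each $c\in\mathcal D$ there are $\Xi(c),\Xi_h(c)\in E_N$, a stationary triple $(y,p,u)(c)$ for $y_0+\Xi(c)$, and a discrete stationary triple $(y_h,p_h,u_h)(c)$ for $y_0+\Xi_h(c)$, with*

$$\Gamma y(c)=\Gamma y_h(c)=c.$$

*They are Lipschitz functions of $c$, uniformly in $h$. Here $\Xi$ and $\Xi_h$ are measured in $H^2$, states and costates in $\|\cdot\|_{\mathcal E}$, and controls in $L^\infty(J;L^2)$.*

*(ii) If $\xi\in E_N$, every exact or discrete stationary triple for $y_0+\xi$ of size at most $R$ is one of those in (i), with $\Xi(c)=\xi$ or $\Xi_h(c)=\xi$, respectively.*

*(iii) For each $c\in\mathcal D$, the two triples in (i) are superclose with constant $C$, and*

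$$\|\Xi(c)-\Xi_h(c)\|_2\le Ch^2 .$$

*Proof.* We first solve the cut-off systems, then compare their solutions, and finally remove the cutoff.

*Step 1: the fixed points.* For $c\in\mathbb R^N$, define two maps on $L^2(\Omega_T)^2$ by

$$\mathcal T_cW=\big(Y(F(W),y_0,c),\,S^*G(W)\big),\qquad\mathcal T_{c,h}W=\big(Y_h(F_h(W),y_0,c),\,S_h^*G(W)\big).$$

The Lipschitz bound $L$ holds pointwise in time, so it also holds in $\|\cdot\|_m$. By Lemma 4, the two maps are contractions in this norm, with constants $1/2$ and $3/4$. Let $W(c)=(y,p)$ and $W_h(c)=(y_h,p_h)$ be their fixed points, and put

$$
\begin{aligned}
\Xi(c)&=X(F(W(c)),y_0,c),& u&=\Psi(b-B^*p),\\
\Xi_h(c)&=X_h(F_h(W_h(c)),y_0,c),& u_h&=\Psi\big(Q_h(b-B^*p_h)\big).
\end{aligned}
$$

These triples solve the cut-off versions of (2) and (4) for $y_0+\Xi(c)$ and $y_0+\Xi_h(c)$, and $\Gamma y=\Gamma y_h=c$. Conversely, by the uniqueness in Lemma 4, a solution of either cut-off system with initial value in $y_0+E_N$ is the fixed point for the parameter obtained by applying $\Gamma$ to its state.

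By (16), the two maps depend on $c$ in a Lipschitz manner, uniformly in $W$ and $h$. Hence so do their fixed points in $L^2(\Omega_T)^2$. Applying (7) and (16) to the fixed point equations gives the Lipschitz bounds in (i), on all of $\mathbb R^N$.

*Step 2: comparison.* Let $|c|\le\rho:=(N|\Omega|)^{1/2}M$, and write $W=W(c)$, $W_h=W_h(c)$ and $z=b-B^*p$. The function $G(W)$ is bounded pointwise by a constant. By the maximum principle, (8), (A3) and (A4), the function $z$ is therefore bounded, uniformly in $c$, in

$$L^\infty(\Omega_T)\cap L^2(J;H^2)\cap L^\infty(J;H^1).$$

In particular, $\|F(W)\|_T\le C$. Since $F(W)-F_h(W)=B(\Psi(z)-\Psi(Q_hz))$, estimate (12) and (A4) give

$$\|F(W)-F_h(W)\|_{L^2(J;H^{-1})}\le Ch^2.\tag{20}$$

The two components of $W-\mathcal T_{c,h}W=\mathcal T_cW-\mathcal T_{c,h}W$ are

$$(Y-Y_h)(F(W),y_0,c)+Y_h\big(F(W)-F_h(W),0,0\big)\qquad\text{and}\qquad(S^*-S_h^*)G(W).$$

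By (9), (16), (17) and (20), both are $O(h^2)$ in $L^2(\Omega_T)$. Since $\mathcal T_{c,h}$ is a contraction with constant $3/4$,

$$\|W-W_h\|_m\le4\|W-\mathcal T_{c,h}W\|_m\le Ch^2.\tag{21}$$

Together with (20), this gives

$$\|F(W)-F_h(W_h)\|_{L^2(J;H^{-1})}+\|G(W)-G(W_h)\|_T\le Ch^2.\tag{22}$$

Next,

$$\Xi(c)-\Xi_h(c)=(X-X_h)(F(W),y_0,c)+X_h\big(F(W)-F_h(W_h),0,0\big),$$

so (16), (17) and (22) give $\|\Xi(c)-\Xi_h(c)\|_2\le Ch^2$. For the controls, we have $\|u-\tilde u_h\|_T\le C\|p-p_h\|_T\le Ch^2$. By (13),

$$\|Q_hu-u_h\|_T\le\|Q_h\Psi(z)-\Psi(Q_hz)\|_T+C\|p-p_h\|_T\le Ch^{3/2}.$$

This proves the estimates in (iii) for $|c|\le\rho$.

We also have $p-p_h=(S^*-S_h^*)G(W)+S_h^*(G(W)-G(W_h))$. By (7), (11) and (22), this is $O(h^2|\ln h|)$ in $L^\infty(J;L^2)$. With (3), it follows that

$$\|u-u_h\|_{L^\infty(J;L^2)}\le Ch.\tag{23}$$

*Step 3: removal of the cutoff.* Let $\sigma(c)$ and $\sigma_h(c)$ be the sizes of the two triples from Step 1. They are continuous on $\mathbb R^N$. By Step 2,

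$$|\sigma(c)-\sigma_h(c)|\le Ch\qquad\text{for }|c|\le\rho.\tag{24}$$

By Lemma 2, a triple of size at most $R+2$ solves the cut-off system if and only if it solves the original one. In that case its state is bounded by $M$, so its parameter satisfies $|c|\le\rho$.

Set $\mathcal D=\{c:\sigma(c)<R+1\}$. This set is open and contained in $\{|c|\le\rho\}$. For small $h$, (24) gives $\sigma_h<R+2$ on $\mathcal D$. Hence both triples are stationary for the original problems, which proves (i) and (iii).

A stationary triple as in (ii) solves the cut-off system, so it is one of the fixed points of Step 1, with $|c|\le\rho$. In the exact case, $\sigma(c)\le R$. In the discrete case, $\sigma(c)\le R+Ch<R+1$ by (24). In both cases $c\in\mathcal D$. $\square$

Theorem 5 reduces (2) for the initial value $y_0$ to the $N$ equations $\Xi(c)=0$. It reduces (4) to $\Xi_h(c)=0$, and the two functions differ by $O(h^2)$. Any nonuniqueness or ill-conditioning among the triples of size at most $R$ is confined to these equations.

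The reduction is constructive. For a given $c$, the iteration $W\mapsto\mathcal T_{c,h}W$ converges from any starting point, with a contraction factor independent of $h$. Each step requires linear parabolic solves and one $N\times N$ linear system.

We can now state the superconvergence result for an arbitrary initial value.

**Theorem 6.** *Assume (A1)–(A4), and let $\|y_0\|_2\le R$. There are $C,h_0>0$ such that the following statements hold for $h\le h_0$.*

*(i) Every stationary triple for $y_0$ of size at most $R$ is superclose, with constant $C$, to a discrete stationary triple for $y_0+\xi$, for some $\xi\in E_N$ with $\|\xi\|_2\le Ch^2$.*

*(ii) Every discrete stationary triple for $y_0$ of size at most $R$ is superclose, with constant $C$, to an exact stationary triple for $y_0+\xi$, for some $\xi\in E_N$ with $\|\xi\|_2\le Ch^2$.*

*(iii) Any exact and any discrete stationary triple for $y_0$, both of size at most $R$, satisfy (5) with $C|\Gamma y-\Gamma y_h|$ added to both right-hand sides.*

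*Proof.* In case (i), the given triple has a parameter $c\in\mathcal D$ with $\Xi(c)=0$. Take the discrete triple with the same parameter and $\xi=\Xi_h(c)$, and apply Theorem 5(iii). Case (ii) is symmetric. For (iii), apply Theorem 5(iii) with $c=\Gamma y$ and use the Lipschitz dependence of the discrete triple on $c$. $\square$

We turn to the state variables in the energy norm. As in [4], more regularity in time is needed here. We obtain the order $h^2$, where [4, Theorem 4] gives $h^{3/2}$.

**Theorem 7.** *In the setting of Theorem 5, let $c,c'\in\mathcal D$, $(y,p)=W(c)$ and $(y_h,p_h)=W_h(c')$. If $y,p\in H^1(J;H^2)$, then*

$$\|y_h-R_hy\|_{\mathcal E}+\|p_h-R_hp\|_{\mathcal E}\le Ch^2\big(1+\|y_t\|_{L^2(J;H^2)}+\|p_t\|_{L^2(J;H^2)}\big)+C|c-c'|.\tag{25}$$

*The two norms on the right are bounded uniformly on $\mathcal D$ if $B=I$, $g=\frac12(s-y_d)^2$, $f,b,y_d\in H^1(J;L^2)$, and*

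$$y_d(T)\in H_0^1,\qquad f(0)+\Psi(b(0))-\mathcal Ay_0-\phi(y_0)\in H_0^1 .\tag{26}$$

*Proof.* By Lipschitz dependence, we may assume $c'=c$. The functions $\theta=y_h-R_hy$ and $\vartheta=p_h-R_hp$ satisfy

$$
\begin{aligned}
\theta_t+\mathcal A_h\theta&=P_h\big[(I-R_h)y_t+F_h(W_h)-F(W)\big],&\theta(0)&=R_h(\Xi_h(c)-\Xi(c)),\\
-\vartheta_t+\mathcal A_h\vartheta&=P_h\big[-(I-R_h)p_t+G(W_h)-G(W)\big],&\vartheta(T)&=0 .
\end{aligned}
$$

Thus (25) follows from (3), (7), (22) and Theorem 5(iii).

Now assume the additional conditions. By (8), $y$ and $p$ are bounded in $H^1(J;L^2)\cap L^\infty(J;H^1)$, and they are bounded pointwise by $M$. Hence $F(W)$ and $G(W)$ are bounded in $H^1(J;L^2)$. With $\xi=\Xi(c)$, the function $F(W)(0)-\mathcal Ay(0)$ is the sum of the second function in (26) and

$$\big[\Psi(b(0)-p(0))-\Psi(b(0))\big]-\mathcal A\xi-\big[\phi(y_0+\xi)-\phi(y_0)\big].$$

Each of these terms is bounded in $H_0^1$. So is $G(W)(T)=y(T)-y_d(T)$. Applying (8) to the equations differentiated in time bounds $y_t$ and $p_t$ in $L^2(J;H^2)$. $\square$

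Since $\Xi$ is a Lipschitz map between spaces of equal dimension, almost all of its values are regular. This yields error estimates with an unchanged initial value, for minimizers and saddle points alike.

**Theorem 8.** *In the setting of Theorem 5, the following holds for almost every $\xi\in E_N$ with $\|y_0+\xi\|_2\le R$. There are only finitely many stationary triples for $y_0+\xi$ of size at most $R$. Moreover, there are $C_\xi,h_\xi>0$ such that, for $h\le h_\xi$:*

*(i) each of these triples is superclose, with constant $C_\xi$, to a discrete stationary triple for $y_0+\xi$;*

*(ii) each discrete stationary triple for $y_0+\xi$ of size at most $R$ is superclose, with constant $C_\xi$, to one of them.*

*Proof.* If $N=0$, then $\Xi=\Xi_h=0$ and the claims follow from Theorem 5 and (24). Let $N\ge1$, and let $\mathcal Z$ be the set of points where $\Xi$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [22], $\Xi(\mathcal Z)$ is a null set. Take $\xi\notin\Xi(\mathcal Z)$.

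The set $\mathcal K=\{c:\Xi(c)=\xi,\ \sigma(c)\le R\}$ is compact. Each point $\bar c\in\mathcal K$ has a neighborhood in which

$$|c-\bar c|\le C_\xi\|\Xi(c)-\xi\|.\tag{27}$$

Thus the points of $\mathcal K$ are isolated, and $\mathcal K$ is finite.

For (i), let $\bar c\in\mathcal K$ and $\Lambda=\Xi'(\bar c)$. Since $\|\Xi-\Xi_h\|\le Ch^2$ on $\mathcal D$, the continuous map

$$c\mapsto c-\Lambda^{-1}(\Xi_h(c)-\xi)$$

sends the closed ball of radius $2C\|\Lambda^{-1}\|h^2$ about $\bar c$ into itself when $h$ is small. Brouwer's theorem gives a point $c_h$ in this ball with $\Xi_h(c_h)=\xi$.

For (ii), let $c_h$ be the parameter of the discrete triple. Then $\|\Xi(c_h)-\xi\|\le Ch^2$, and $\sigma(c_h)\le R+Ch$ by (24). Every accumulation point of such parameters as $h\to0$ therefore belongs to $\mathcal K$. For small $h$, all of them lie in the neighborhoods where (27) holds. Hence $|c_h-\bar c|\le C_\xi h^2$ for some $\bar c\in\mathcal K$.

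In both cases, (5) follows from Theorem 5(iii) at $\bar c$ and the Lipschitz dependence on $c$. $\square$

## 5. An Example

The following example shows that the change of the initial value in Theorem 6(i) cannot be omitted. It has a convex cost, a monotone nonlinearity and the constraint $u\ge0$, and it satisfies the regularity and active set hypotheses of [4].

**Example 9.** Let $d=2$, $T=2$, $\mathcal A=-\Delta$, $B=I$ and $y_0=0$. Let $\phi(s)=\frac12(s^+)^2$. Let $j(u)=\frac12u^2$ for $u\ge0$ and $j(u)=\infty$ otherwise, so that $\Psi(s)=s^+$.

Choose $0\le\bar p\in C_c^\infty(\Omega\times(1,2))$, scaled so that the compact positive semidefinite operator $S^*\bar pS$ has norm one. Since $S$ preserves order, a maximizer of $(\bar pSv,Sv)_T$ on the unit sphere can be replaced by its modulus. Hence there is a nonzero $v\ge0$ with

$$v=S^*\omega,\qquad\omega=\bar p\,Sv\ge0 .$$

The functions $v$ and $Sv$ are bounded. For $t<1$, the function $v$ is positive and smooth in $\Omega$, and $v_t=\mathcal Av$. Choose a nonzero $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and a number $\gamma>0$, and put

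$$\bar y=-\gamma\psi(t)v,\qquad f=\bar y_t+\mathcal A\bar y,\qquad b=\bar p,\qquad g(x,t,s)=g_1s,\qquad g_1=-\bar p_t+\mathcal A\bar p .$$

Since $\bar y\le0$, the triple $(\bar y,\bar p,0)$ is stationary.

*Claim. The control $u=0$ is the unique global minimizer. If $\gamma$ is large enough, there is $c_1>0$ such that, for small $h$, every discrete stationary triple for $y_0=0$ satisfies*

$$\|Q_hu-u_h\|_T=\|u_h\|_T\ge c_1h .$$

*Proof.* For any control $u\ge0$ with state $y$, we have $y=\bar y+S(u-\phi(y))$. Since $S^*g_1=\bar p$,

$$\mathcal J(u)-\mathcal J(0)=\tfrac12\|u\|_T^2-(\bar p,\phi(y))_T .$$

On the support of $\bar p$ we have $y=Su-S\phi(y)$, so $y^+\le Su$ there. Consequently,

$$(\bar p,\phi(y))_T\le\tfrac12(\bar pSu,Su)_T\le\tfrac12\|u\|_T^2 .$$

If the left side is positive, the first inequality is strict, because $S\phi(y)>0$ wherever $y>0$. Hence $\mathcal J(u)>\mathcal J(0)$ for $u\ne0$.

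Now let $(y_h,p_h,u_h)$ be a discrete stationary triple, and put $\varepsilon=\|u_h\|_T+h^2$ and $v_h=Q_hv$. Constants that may depend on $\gamma$ are denoted by $C_\gamma$. Condition (6) holds, so Lemma 2 bounds $y_h$ and $p_h$ uniformly. We have

$$y_h=S_hf+S_h(u_h-\phi(y_h)),\qquad p_h=S_h^*g_1-S_h^*(y_h^+p_h),\qquad y_h^+\le|y_h-\bar y|.$$

Lemma 1, (3) and Gronwall's lemma give

$$\|y_h^+\|_T+\|p_h-\bar p\|_T\le C_\gamma\varepsilon,\qquad\|S_hv_h-Sv\|_T+\|S_h^*\omega-v\|_T\le Ch^2 .$$

In particular, $\|p_hS_hv_h-\omega\|_T\le C_\gamma\varepsilon$. Multiplying $u_h\ge Q_h(\bar p-p_h)$ by $v_h\ge0$ and integrating, we find

$$
\begin{aligned}
0&\le(u_h,v)_T+(S_h^*g_1-\bar p,v_h)_T-(y_h^+p_h,S_hv_h)_T\\
&\le(u_h,v)_T+C_0h^2-(y_h^+,\omega)_T+C_\gamma\varepsilon^2,
\end{aligned}\tag{28}
$$

where $C_0$ is independent of $\gamma$. Since $\omega\ge0$,

$$
\begin{aligned}
(y_h^+,\omega)_T\ge(y_h,\omega)_T&=(S_hf,\omega)_T+(u_h-\phi(y_h),S_h^*\omega)_T\\
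&\ge(S_hf,\omega)_T+(u_h,v)_T-C_\gamma\varepsilon^2 .
\end{aligned}\tag{29}
$$

It remains to bound $(S_hf,\omega)_T$ from below. With $\zeta=\bar y-R_h\bar y$, we have $S_hf=R_h\bar y+S_h\zeta_t$, and $R_h\bar y$ vanishes on the support of $\omega$. Hence

$$(S_hf,\omega)_T=(\zeta_t,S_h^*\omega)_T\ge(\zeta_t,v)_T-C_\gamma h^4 .$$

Integration by parts in time and Galerkin orthogonality give

$$(\zeta_t,v)_T=-\int_0^1a(\zeta,v)\,dt=\gamma\int_0^1\psi\,\|\nabla(v-R_hv)\|^2dt\ge c_0\gamma h^2,$$

with $c_0>0$ independent of $\gamma$. For the last inequality, note that $v(t)$ is not affine. There is therefore a small cylinder in $\Omega\times\{\psi>0\}$ on which $D^2v$ stays away from zero. Since $\nabla R_hv$ is constant on each element, Taylor's formula on the elements in this cylinder and quasi-uniformity give the bound.

Combining these estimates with (28) and (29), we obtain $(c_0\gamma-C_0)h^2\le C_\gamma\varepsilon^2$. For $\gamma>C_0/c_0$, the claim follows. $\square$

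In this example, Theorem 6(i) shows that an $O(h^2)$ change of the initial value in $E_N$ produces a discrete stationary triple with $\|Q_hu-u_h\|_T\le Ch^{3/2}$.

## 6. Conclusion

Under (A1)–(A4), the estimates (5) hold at every stationary point of bounded size, up to an $O(h^2)$ change in finitely many modes of the initial value. No second-order condition or active set hypothesis is required. The change is unnecessary for almost every choice of these modes, but it is necessary in general.

The results have some limitations. The correspondence in Theorem 5 preserves stationarity, and we do not claim that it preserves minimality. The change of the initial value in Theorem 6(i) depends on the exact solution. The constants contain factors exponential in $L^2T^2$, so $h_0$ may be very small. Time discretization and control costs that are not strongly convex have not been treated.
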